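\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Kt}{K_{\mathrm{time}}}
\newcommand{\Ks}{K_{\mathrm{stat}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{The Time-Regularized Representer Theorem in Operator-Valued RKHS:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Withanachchi (arXiv:2508.18307) asserts that least squares with the penalty $\norm{f}_{\HH_0}^2+\alpha\norm{\partial_t f}_{\HH_1}^2$ is solved by an expansion in the kernel $K_0+\alpha K_1$. The theorem cannot be proved as printed: we show that its formula is wrong whenever the minimizer depends on time. It can be repaired by keeping either the penalty or the formula. One short argument proves both repairs, with no added hypothesis on the kernels or the data, and we compute the kernel that belongs to the penalty. We also correct the accompanying Sobolev approximation and Koopman convergence theorems.
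\end{abstract}

\begin{center}
\textbf{Keywords:} representer theorem, operator-valued kernels, temporal regularization, Koopman operator
\end{center}

\subsection*{AMS Subject Classification (2020)}
Primary: 46E22, 47B33 \\
Secondary: 46E35, 37M10, 68T05

\section{Introduction}

A representer theorem turns the estimation of a vector field from finitely many samples into a linear system. When the field evolves, one may also wish to penalize its time derivative. The main result of Withanachchi \cite[Theorem 3.1]{W} concerns the norm
\begin{equation}\label{norm}
\norm{f}_{\HH}^2=\norm{f}_{\HH_0}^2+\alpha\norm{\partial_t f}_{\HH_1}^2,
\end{equation}
where $\HH_0$ and $\HH_1$ are reproducing kernel Hilbert spaces (RKHSs) with kernels $K_0$ and $K_1=\partial_t\partial_{t'}\Kt$. It states that, for samples $y_i$ at space-time points $z_i$, the risk
\begin{equation}\label{risk}
\sum_{i=1}^N|y_i-f(z_i)|^2+\lambda\norm{f}_{\HH}^2
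\end{equation}
has the unique minimizer
\begin{equation}\label{printed}
f=\sum_{i=1}^N(K_0+\alpha K_1)(\cdot,z_i)c_i,\qquad (G_{K_0}+\alpha G_{K_1}+\lambda I)c=y.
\end{equation}
Here $G_K$ is the block Gram matrix of $K$.

This statement is false. Take scalar functions of $t\in[0,1]$, with $K_0=\Kt=tt'$, so that $K_1=1$. Let $\alpha=\lambda=1$, and observe the value $1$ at $t=1$. The admissible functions are $f=at$, and their risk is $(1-a)^2+2a^2$. The minimizer is $t/3$, whereas \eqref{printed} gives $(1+t)/3$. We therefore prove corrected statements in place of the printed one.

The results are as follows.
\begin{itemize}
\item \textbf{A short proof of both repairs.} Theorem~\ref{main} solves problem \eqref{risk}, and also identifies the problem that \eqref{printed} solves.
\item \textbf{The extent of the error.} Theorem~\ref{fail} determines all data for which \eqref{printed} minimizes \eqref{risk}. Proposition~\ref{kernel} computes the correct kernel.
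\item \textbf{Sobolev approximation.} The estimate of \cite[Theorem 3.3]{W} fails for the kernel specified there. Its full rate holds with a smoother kernel.
\item \textbf{Koopman approximation.} The hypotheses of \cite[Theorems 4.1 and 4.2]{W} cannot be met, so these theorems hold vacuously. We prove versions whose hypotheses can be met.
\end{itemize}

The least-squares lemma below and its proof are classical; see Micchelli and Pontil \cite{MP}. We claim no simplification of that step. The norm belonging to a sum of kernels is due to Aronszajn \cite{A}. The closest precedents for our kernel formula are the deformed kernels of Sindhwani, Niyogi and Belkin \cite{SNB} and the co-regularization kernel of Sindhwani and Rosenberg \cite{SR}. The repaired Sobolev and Koopman statements follow known methods, credited where they are used.

Section~\ref{prelim} collects the tools. Section~\ref{results} treats the representer and Sobolev theorems, Section~\ref{koop} treats the Koopman theorems, and Section~\ref{concl} records what is left open.

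\section{Preliminaries}\label{prelim}

\subsection{Notation and Basic Concepts}

All Hilbert spaces are real, $|\cdot|$ is the Euclidean norm, and $\alpha,\lambda>0$. Let $Z=\mathcal X\times\mathcal T$, where $\mathcal X$ is any nonempty set and $\mathcal T$ is a nondegenerate interval. Fix $t_0\in\mathcal T$. A \emph{field} is a map $Z\to\R^d$. We list the observations as $(z_i,y_i)_{i=1}^N$, allowing repeated points, and write
\[
y=(y_i)_{i=1}^N\in\R^{dN},\qquad Sf=(f(z_i))_{i=1}^N.
\]

\subsection{Operator-Valued Reproducing Kernel Hilbert Spaces}

An RKHS $\HH_K$ is a Hilbert space of fields with bounded evaluations. Its kernel is characterized by $\ip{f(z)}{v}=\ip{f}{K(\cdot,z)v}_{\HH_K}$. For $c\in\R^{dN}$, put $K[c]=\sum_iK(\cdot,z_i)c_i$. Then
\begin{equation}\label{rep}
\ip{Sf}{c}=\ip{f}{K[c]}_{\HH_K}\quad(f\in\HH_K),\qquad SK[c]=G_Kc.
\end{equation}

As in \cite{W}, the kernel $K_0$ is arbitrary, and $K_1=\partial_t\partial_{t'}\Kt$ with $\Kt=k_x(x,x')k_t(t,t')I_d$. It suffices that $k_t\in C^2$. We abbreviate the norms of $\HH_0$ and $\HH_1$ to $\norm{\cdot}_0$ and $\norm{\cdot}_1$.

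Since $K_1$ is continuous in $(t,t')$, expanding the squared norm of a difference shows that $t\mapsto K_1(\cdot,(x,t))v$ is continuous in $\HH_1$. Hence every $h\in\HH_1$ is continuous in time, and
\begin{equation}\label{integral}
h\longmapsto\int_{t_0}^t h(x,\xi)\,d\xi\quad\text{is bounded on $\HH_1$ for each $(x,t)\in Z$.}
\end{equation}

The following standard feature-map lemma (cf.\ \cite[Theorem 4.21]{SC}) is needed only for the explicit kernel formula.

\begin{lemma}[Kernel of a Linear Image]\label{feature}
Let $L$ map a Hilbert space $E$ linearly to fields, and suppose that each $L_z:u\mapsto(Lu)(z)$ is bounded. Put $M(z,w)=L_zL_w^*$, and let $P$ be the orthogonal projection onto $\ker L$. Then $L$ maps $E$ into $\HH_M$, and
\[
\ip{Pu}{Pu'}_E=\ip{u}{u'}_E-\ip{Lu}{Lu'}_{\HH_M}.
\]
\end{lemma}

\begin{proof}
The assignment $M(\cdot,z)v\mapsto L_z^*v$ preserves inner products, so it extends to an isometry $V:\HH_M\to E$. The reproducing property gives $V^*=L$. Thus $VV^*$ is the orthogonal projection onto $(\ker L)^\perp$, which is $I-P$.
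\end{proof}

\subsection{Kernel-Based Approximations}

\begin{lemma}[Completing the Square]\label{square}
Let $E$ be a Hilbert space, and let $A:E\to\R^{dN}$ be bounded and linear. The system $(AA^*+\lambda I)c=y$ has a unique solution, and $A^*c$ is the unique minimizer of
\[
J(u)=|y-Au|^2+\lambda\norm{u}^2.
\]
\end{lemma}

\begin{proof}
The matrix $AA^*+\lambda I$ is positive definite. For every $u\in E$, the cross terms cancel in
\[
J(A^*c+u)=|\lambda c-Au|^2+\lambda\norm{A^*c+u}^2=J(A^*c)+|Au|^2+\lambda\norm{u}^2.\qedhere
\]
\end{proof}

\subsection{Sobolev Spaces for Vector Fields}

Section~\ref{sobsec} uses two classical facts, applied to each component of a field. First, a bounded Lipschitz domain $\Omega\subset\R^d$ has a single linear extension operator that is bounded from $H^\tau(\Omega)$ to $H^\tau(\R^d)$ for every $\tau\ge0$ (\cite[Chapter VI]{St} and interpolation). H\"older's inequality for the Fourier transform then gives
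\begin{equation}\label{interp}
\norm{u}_{H^s(\Omega)}\le C\norm{u}_{L^2(\Omega)}^{1-s/\tau}\norm{u}_{H^\tau(\Omega)}^{s/\tau},\qquad 0\le s<\tau.
\end{equation}
Second, let $\tau>d/2$, and let $B$ be a ball of radius $\rho$. By the Bramble--Hilbert lemma \cite{DS}, Sobolev embedding and scaling, each $u\in H^\tau(B)$ admits a polynomial $p$ of degree less than $\tau$ with
\begin{equation}\label{BH}
\sup_B|u-p|\le C\rho^{\tau-d/2}|u|_{\tau,B}.
\end{equation}
Here $|\cdot|_{\tau,B}$ is the top-order seminorm, in the Slobodeckij form if $\tau$ is not an integer.

\section{Main Results}\label{results}

\subsection{Time-Regularized Representer Theorem}

\begin{theorem}[Corrected Time-Regularized Representer Theorem]\label{main}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{Keeping the penalty.} The space $\HH=\{f\in\HH_0:\partial_tf\in\HH_1\}$ with norm \eqref{norm} is an RKHS. If $R$ is its kernel, the unique minimizer of \eqref{risk} is
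\[
\sum_{i=1}^NR(\cdot,z_i)c_i,\qquad (G_R+\lambda I)c=y.
\]
\item[(b)] \emph{Keeping the formula.} The field \eqref{printed} is the unique minimizer of \eqref{risk} when $\HH$ is replaced by $\HH_0+\HH_1$ with norm
\[
\norm{f}_+^2=\min\{\norm{g}_0^2+\alpha\norm{h}_1^2: f=g+\alpha h,\ g\in\HH_0,\ h\in\HH_1\}.
\]
\end{enumerate}
In each case the linear system has a unique solution.
\end{theorem}

\begin{proof}
Give $E=\HH_0\times\HH_1$ the Hilbert norm $\norm{(g,h)}^2=\norm{g}_0^2+\alpha\norm{h}_1^2$.

(a) By the fundamental theorem of calculus, $h=\partial_tg$ if and only if
\begin{equation}\label{L}
L(g,h)(x,t):=g(x,t)-g(x,t_0)-\int_{t_0}^t h(x,\xi)\,d\xi
\end{equation}
vanishes on $Z$. By \eqref{integral}, the subspace $\ker L$ is closed in $E$. The map $f\mapsto(f,\partial_tf)$ is an isometry of $\HH$ onto it, so $\HH$ is complete. Evaluations are bounded because $\norm{f}_0\le\norm{f}_{\HH}$. Apply Lemma~\ref{square} to $S:\HH\to\R^{dN}$. By \eqref{rep}, we have $S^*c=R[c]$ and $SS^*=G_R$.

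(b) Apply Lemma~\ref{square} to $A(g,h)=S(g+\alpha h)$ on $E$. By \eqref{rep},
\[
A^*c=(K_0[c],K_1[c]),\qquad AA^*=G_{K_0}+\alpha G_{K_1}.
\]
For $f\in\HH_0+\HH_1$, the pairs with $g+\alpha h=f$ form a closed affine set. The minimum defining $\norm{f}_+$ is therefore attained, and the risk of $f$ is the minimum of $J$ on this set. Since $A^*c$ is the only minimizer of $J$, the only minimizer of the risk is $K_0[c]+\alpha K_1[c]$.
\end{proof}

The printed theorem combines the penalty of (a) with the formula of (b). We now determine when this combination is right.

\begin{theorem}[Validity of the Printed Formula]\label{fail}
Let $f$ and $c$ be given by \eqref{printed}, and put $f_0=K_0[c]$ and $f_1=K_1[c]$. Then $f$ lies in $\HH$ and minimizes \eqref{risk} with norm \eqref{norm} if and only if $f_1=0$ and $\partial_tf_0=0$. In particular, \eqref{printed} fails whenever the minimizer depends on time.
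\end{theorem}

\begin{proof}
We have $y-Sf=\lambda c$. If $f$ is the minimizer, the risk of $af$ is stationary at $a=1$, which gives $\ip{Sf}{c}=\norm{f}_{\HH}^2$. Together with \eqref{rep}, this yields three expressions for $\ip{Sf}{c}$:
\[
\norm{f}_0^2+\alpha\norm{\partial_tf}_1^2
=\ip{f}{f_0}_0
=\norm{f_0}_0^2+\alpha\norm{f_1}_1^2.
\]
Adding the outer two and subtracting twice the middle one gives
\[
\norm{f-f_0}_0^2+\alpha\norm{\partial_tf}_1^2+\alpha\norm{f_1}_1^2=0.
\]
Thus $f_1=0$ and $\partial_tf_0=0$.

Conversely, these conditions give $f=f_0\in\HH$ and $\ip{u}{f}_{\HH}=\ip{u}{f_0}_0=\ip{Su}{c}$ for all $u\in\HH$. Hence $f=S^*c$ and $(SS^*+\lambda I)c=y$, so Lemma~\ref{square} applies.
\end{proof}

The proof of necessity compares $f$ only with its scalar multiples. Taking $\HH$ to be a smaller linear space with the same norm therefore cannot save the printed statement.

\subsection*{Novelty and Interpretation}

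Both parts of Theorem~\ref{main} use the same penalty on pairs $(g,h)$. In (a), the pair is constrained by $h=\partial_tg$, and $g$ is fitted to the data. In (b), the pair is free, and $g+\alpha h$ is fitted. The proof in \cite{W} conflates these problems when it assigns the kernel $K_0+\alpha K_1$ to the norm \eqref{norm}.

Working with pairs also shortens the argument. It needs no derivative reproducing property, no theorem on sums of kernels, no separate existence argument and no prior representer theorem. Singular Gram matrices need no special treatment, and neither compactness of $\mathcal X$ nor boundedness of $\mathcal T$ is used.

The same construction gives $R$ in terms of the original kernels. Write $\Delta g(x,t)=g(x,t)-g(x,t_0)$.

\begin{proposition}[Kernel of the Time-Regularized Norm]\label{kernel}
Let $M$ be obtained by applying $\Delta$ to both arguments of $K_0+\alpha^{-1}\Kt$. Then $b_{z,v}:=\Delta(K_0(\cdot,z)v)$ belongs to $\HH_M$, and
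\begin{equation}\label{R}
\ip{v}{R(z,w)v'}=\ip{v}{K_0(z,w)v'}-\ip{b_{z,v}}{b_{w,v'}}_{\HH_M}.
\end{equation}
If $K_0=\Kt$, and $\Ks$ is the kernel of the subspace of time-independent fields in $\HH_0$, then
\[
R=\frac{K_0+\alpha\Ks}{1+\alpha}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{feature} to the map \eqref{L}. The first component of $E$ contributes to $L_zL_w^*$ the double increment of $K_0$. The second contributes $\alpha^{-1}$ times the double time integral of $K_1$, which is the double increment of $\alpha^{-1}\Kt$. Thus $L_zL_w^*=M(z,w)$. On $\ker L$, the functional $(g,h)\mapsto\ip{g(z)}{v}$ is represented by $P(K_0(\cdot,z)v,0)$. Since $L(K_0(\cdot,z)v,0)=b_{z,v}$, the lemma gives \eqref{R}.

If $K_0=\Kt$, then $M=(1+\alpha^{-1})M_0$, where $M_0$ is the double increment of $K_0$. The inner product of $\HH_M$ is therefore $\alpha/(1+\alpha)$ times that of $\HH_{M_0}$. Lemma~\ref{feature}, applied to $\Delta$ on $\HH_0$, gives
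\[
\ip{b_{z,v}}{b_{w,v'}}_{\HH_{M_0}}=\ip{v}{(K_0-\Ks)(z,w)v'}.
\]
Hence $R=K_0-\frac{\alpha}{1+\alpha}(K_0-\Ks)$.
\end{proof}

The derivative penalty thus \emph{subtracts} a positive semidefinite kernel from $K_0$. For example, let $K_0=\Kt$ with a Gaussian $k_t$. The Gaussian RKHS on an interval contains no nonzero constant \cite[Corollary 4.44]{SC}, so $\Ks=0$ and $R=K_0/(1+\alpha)$. In this case the only effect of the derivative penalty is to replace $\lambda$ by $(1+\alpha)\lambda$.

\subsection{Sobolev Approximation of Time-Varying Vector Fields}\label{sobsec}

Theorem 3.3 of \cite{W} claims an $H^s$ error of order $N^{-\beta/d}$, for every $\beta>0$, when an $H^{s+\beta}$ field is interpolated at quasi-uniform nodes by a kernel with native space $H^s$.

For a counterexample, take $\Omega=(0,1)$ and the kernel $e^{-|x-x'|}$, whose native space is $H^1$. Let $F\equiv1$ and $x_i=(i-\frac12)/N$. On $(0,x_1)$, every combination $f$ of the kernel translates is a multiple of $e^x$, so $f'=f$. At every time, therefore,
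\[
\norm{F-f}_{H^1}^2\ge\int_0^{x_1}\big((1-f)^2+f^2\big)\,dx\ge\frac1{4N}.
\]
This contradicts the claim for each $\beta>1/2$. Boundary obstructions of this kind are known from the theory of superconvergence \cite{Sch,KSW,KSW2}.

The claimed rate does hold if the kernel has order $s+\beta$. The spatial estimate is the known bound for functions with scattered zeros \cite{D,NWW}. We include a proof, using Duchon's localization to balls and the norming-set argument of \cite{JSW}.

\begin{theorem}[Sobolev--RKHS Approximation]\label{sob}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and let $s\ge0$, $\beta>0$ and $\tau=s+\beta>d/2$. Let $I_X$ denote interpolation on a finite nonempty set $X\subset\Omega$ by a kernel whose native space is $H^\tau(\Omega)$ with an equivalent norm. Put $h_X=\sup_{x\in\Omega}\operatorname{dist}(x,X)$. Then, with $C$ independent of $X$ and $u$,
\begin{equation}\label{spatial}
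\norm{u-I_Xu}_{H^s(\Omega)}\le Ch_X^\beta\norm{u}_{H^\tau(\Omega)}.
\end{equation}
If $F\in H^1([0,T];H^\tau(\Omega;\R^d))$, then $f(\cdot,t)=I_XF(\cdot,t)$ has coefficients in $H^1([0,T];\R^d)$, and
\[
\norm{F-f}_{L^2([0,T];H^s)}+\norm{\partial_t(F-f)}_{L^2([0,T];H^s)}
\le Ch_X^\beta\norm{F}_{H^1([0,T];H^\tau)}.
\]
For $h_X=O(N^{-1/d})$ this is the rate $N^{-\beta/d}$.
\end{theorem}

\begin{proof}
The error $e=u-I_Xu$ vanishes on $X$. Since $I_X$ is an orthogonal projection in the native space, $\norm{e}_{H^\tau}\le C\norm{u}_{H^\tau}$. By \eqref{interp}, the estimate \eqref{spatial} follows once we show
\begin{equation}\label{zeros}
\norm{e}_{L^2(\Omega)}\le Ch_X^\tau\norm{e}_{H^\tau(\Omega)}.
\end{equation}

Extend $e$ to $\R^d$. As $\Omega$ is Lipschitz, there are $\theta,\rho_0>0$ such that $\Omega\cap B(x,\rho/2)$ contains a ball $B'$ of radius $\theta\rho$ whenever $x\in\Omega$ and $\rho\le\rho_0$. The ball $B=B(x,\rho)$ lies in the ball of radius $2\rho$ concentric with $B'$. Scaling and equivalence of norms in finite dimension give $\Lambda=\Lambda(\theta,\tau,d)\ge1$ such that
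\[
\sup_B|p|+\rho\sup_B|\nabla p|\le\Lambda\sup_{B'}|p|
\]
for all polynomials $p$ of degree less than $\tau$.

Take $\rho=2\Lambda h_X$. We may assume $\rho\le\rho_0$, since otherwise $h_X$ is bounded below and \eqref{zeros} is immediate. Every point of $B'$ is within $h_X\le\rho/2$ of a node, and that node lies in $B$. The mean value theorem gives
\[
\sup_{B'}|p|\le\max_{X\cap B}|p|+\tfrac12\sup_{B'}|p|,
\qquad\text{so}\qquad
\sup_B|p|\le2\Lambda\max_{X\cap B}|p|.
\]
Choose $p$ to approximate $e$ as in \eqref{BH}. Since $|p|=|e-p|$ on $X$,
\[
|e(x)|\le(1+2\Lambda)\sup_B|e-p|\le C\rho^{\tau-d/2}|e|_{\tau,B(x,\rho)}.
\]
Square this and integrate over $\Omega$. Fubini's theorem gives $\int_\Omega|e|_{\tau,B(x,\rho)}^2\,dx\le C\rho^d|e|_{\tau,\R^d}^2$, which proves \eqref{zeros}.

Finally, $I_X$ and its coefficient maps are bounded, linear and independent of $t$, so they commute with $\partial_t$. Apply \eqref{spatial} to $F$ and $\partial_tF$, and integrate in time.
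\end{proof}

\section{Kernel Koopman Operator Approximation}\label{koop}

Let $\Phi_t$ be a flow on $\R^d$ with $\Phi_0=\mathrm{id}$. Following \cite{W}, put $(\KK f)(x,t)=f(\Phi_t(x),t)$.

Theorem 4.1 of \cite{W} assumes that $L^2([0,T];H^r(\R^d;\R^d))$, with an equivalent norm, is an RKHS on space-time. This is impossible. For a nonzero smooth compactly supported $u$, the fields $\sin(n\pi t/T)u(x)$ tend weakly to zero. In an RKHS their representatives would tend to zero pointwise. Dominated convergence would then make their $L^2$ norms tend to zero, but these norms are constant and positive.

Interpolating separately at each time does not rescue the operator-norm estimate claimed there. For the identity flow, a nonzero field vanishing at the spatial nodes has interpolant zero. The rate is valid on a bounded domain, between spaces of different order. Related interpolation bounds for Koopman operators appear in \cite{Ko}.

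\begin{corollary}[Kernel Koopman Approximation]
Let $r,m\ge1$ be integers, and take $\Omega$ and $I_X$ as in Theorem~\ref{sob} with $s=r$ and $\beta=m$. Suppose that the $\Phi_t$ are $C^{r+m}$ diffeomorphisms. Suppose also that their spatial derivatives of orders $1,\dots,r+m$ and $|\det D\Phi_t|^{-1}$ are bounded on $\Omega\times[0,T]$. Then
\[
\norm{\KK f-I_X\KK f}_{L^2([0,T];H^r(\Omega))}
\le Ch_X^m\norm{f}_{L^2([0,T];H^{r+m}(\R^d))}.
\]
\end{corollary}

\begin{proof}
The chain rule and a change of variables give $\norm{u\circ\Phi_t}_{H^{r+m}(\Omega)}\le C\norm{u}_{H^{r+m}(\R^d)}$, uniformly in $t$. Apply \eqref{spatial} and integrate in time.
\end{proof}

\subsection{Spectral Convergence of Kernel Koopman Operators}

Theorem 4.2 of \cite{W} assumes that $\KK$ is compact on a Sobolev RKHS over $\R^d\times[0,T]$. Compactness of Koopman operators is known to be very restrictive; see \cite{G} and \cite[Proposition 4.6]{CM}. Here the initial time alone excludes it.

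\begin{proposition}[Failure of Compactness]
Suppose that $\KK$ is bounded on an RKHS $\HH_K$ whose initial values $f(\cdot,0)$ form an infinite-dimensional space. Then $\norm{\KK-A}\ge1$ for every compact operator $A$ on $\HH_K$.
\end{proposition}

\begin{proof}
Since $(\KK f)(x,0)=f(x,0)$, the adjoint $\KK^*$ fixes every section $K(\cdot,(x,0))v$. The closed span of these sections is the orthogonal complement of $\{f:f(\cdot,0)=0\}$, so it contains an infinite orthonormal sequence $(e_n)$. Compactness gives $A^*e_n\to0$, and hence $\norm{(\KK-A)^*e_n}\to1$.
\end{proof}

A Sobolev RKHS contains all smooth compactly supported fields, so the proposition applies to it. Thus $\KK$ is not compact, and no finite-rank approximations converge to it in norm.

The intended conclusion follows once the Sobolev and space-time requirements are dropped and the samples are assumed dense. This is the classical Galerkin argument; cf.\ \cite{O}.

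\begin{theorem}[Spectral Convergence]
Let $\KK$ be any compact self-adjoint operator on an RKHS $\HH_K$ of continuous $\R^d$-valued functions, and let $(z_i)_{i\ge1}$ be dense in their domain. Let $P_N$ be the orthogonal projection onto the span of the sections $K(\cdot,z_i)v$ with $i\le N$. Put $\KK_N=P_N\KK P_N$. Then $\norm{\KK_N-\KK}\to0$. Moreover, $\norm{\psi(\KK_N)-\psi(\KK)}\to0$ for every real function $\psi$ continuous near the spectrum of $\KK$.
\end{theorem}

\begin{proof}
A function orthogonal to all the sampled sections vanishes on a dense set, so it is zero. Hence $P_N\to I$ strongly, and therefore uniformly on compact subsets of $\HH_K$. Compactness and self-adjointness of $\KK$ give
\[
\norm{\KK-\KK_N}=\norm{(I-P_N)\KK+P_N\KK(I-P_N)}\le2\norm{(I-P_N)\KK}\to0.
\]
This also proves the second assertion for polynomials. Choose a compact neighborhood $U$ of the spectrum on which $\psi$ is continuous. By the Neumann series, the spectrum of $\KK_N$ lies within $\norm{\KK_N-\KK}$ of that of $\KK$, so it lies in $U$ for large $N$. Approximate $\psi$ uniformly on $U$ by polynomials and apply the spectral theorem.
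\end{proof}

Take $\psi$ to be the indicator of a small interval about a nonzero eigenvalue. The corresponding spectral projections converge in norm, so they eventually have the same rank as their limit. Thus the nonzero eigenvalues converge with multiplicity, together with their eigenspaces. Spectral truncations converge as well: take $\psi(\mu)=\mu^n\mathbf 1_{\{|\mu|>\eta\}}$, where $\eta>0$ and $\pm\eta$ lie outside the spectrum.

These hypotheses can be met. The RKHS of $e^{xx'}$ on $\R$ has the orthonormal basis $x^k/\sqrt{k!}$. In this basis, the time-one Koopman operator of $\dot x=-x$ is diagonal with entries $e^{-k}$.

\section{Conclusion}\label{concl}

The penalty and the formula of \cite[Theorem 3.1]{W} belong to different least-squares problems. Both are solved by completing a square, one on $\HH_0\times\HH_1$ and the other on the graph of $\partial_t$ inside it. Their solutions can agree only if they are independent of time.

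\subsection{Future Directions}

We have not examined the statistical bound in \cite[Corollary 3.2]{W}; an analysis of the estimator \eqref{risk} should start from the kernel \eqref{R}. Our Sobolev counterexample also leaves undecided the range $0<\beta\le1/2$ for general kernels of order $s$. Positive results in one dimension appear in \cite{KSW2}.

\end{document}
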